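# Compact extended formulations in which almost every variable is needed

Claude

*Autonomous unpublished manuscript*

**Abstract** Once the objective is fixed, the bound of a compact extended formulation can be reproduced without any additional variables. We ask how many variables can be saved if one relaxation is to serve all objectives. For fixed $r\ge2$ and $0<\varepsilon<1/3$, and infinitely many $n$, there are sets $X\subseteq\{0,1\}^n$ with a tight linear formulation of size $N=n^r$ in fewer than $N$ variables, such that every tight linear or semidefinite formulation of size at most $2^{n^{1/3-\varepsilon}}$ has $(1-o(1))N$ variables. With a smaller, still stretched-exponential, limit on the size, this persists when the relaxation may be weaker by a small power of $n$. For random sparse sets we obtain a weaker bound that holds up to size $2^{n^{1-\varepsilon}}$. The method is also applied to the multi-commodity formulation of a family of fixed charge network problems.

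## 1 Introduction

Consider an integer program

$$\min\{cx : Ax\ge b,\ x\in X\},\qquad X\subseteq\{0,1\}^n, \tag{1}$$

in which $\mathrm{conv}(X)$ is the projection of a polyhedron of polynomial size. Such an extended formulation gives a strong bound, but it may be too large for branch-and-bound. Van Vyve and Wolsey (2013) showed how to recover its bound with few inequalities in the $x$-space, by decomposing an optimal dual solution. Their inequalities depend on the objective. However, the objective that $X$ effectively sees changes with the multipliers of the side constraints and of the branching decisions. One would therefore like a single relaxation that is good for all objectives, or at least for many.

We allow this relaxation to be quite general. A *relaxation of $X$ with $k$ variables and of size $m$* is a set

$$R=\{\pi(y): y\in\mathbb R^k,\ M(y)\succeq0\}\supseteq X, \tag{2}$$

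where $\pi$ and $M$ are affine maps and $M(y)$ is a symmetric matrix of order $m\ge1$. A system of $m$ linear inequalities corresponds to a diagonal $M$. Equations can be substituted out and are not counted. A lower bound of $k$ thus means at least $k-n$ additional variables in a formulation that contains $x$.

Let $\bar x$ be the average of the points of $X$. For $\lambda\ge1$, we call $R$ *$\lambda$-tight* if

$$R\subseteq \bar x+\lambda(\mathrm{conv}(X)-\bar x).$$

For $\lambda=1$ this means $R=\mathrm{conv}(X)$, and we say that $R$ is tight.

The question is whether there is a relaxation such that

(i) $k$ is appreciably smaller than the number of variables of the extended formulation,

(ii) $m$ is far below exponential,

(iii) $R$ is nearly as strong as the extended formulation.

Any two of these are easy to obtain. We give three results that limit the possibility of having all three. Here $r\ge2$ and a small $\varepsilon>0$ are fixed, and $\log$ is to base 2.

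(a) There are sets of $N=n^r$ points for which every $\lambda$-tight relaxation with $\lambda^2\log(2m)\le n^{1/3-\varepsilon}$ has $(1-o(1))N$ variables. The obvious tight formulation has $N-1$. So semidefinite constraints, a stretched-exponential size and a polynomial loss of strength, all taken together within this range, do not save one per cent of the variables.

(b) Take a random set of $N=n^r$ points, each with $\lceil2\log N\rceil$ ones. With high probability, every relaxation with at most $N/n$ variables and of size at most $2^{n^{1-5\varepsilon}}$ gives a bound below $n^{-\varepsilon}$ for all but a fraction $2^{-n^{1-5\varepsilon}}$ of the 0/1 objectives. The true minimum is at least 1 for almost all of them.

(c) Consider the Steiner arborescence problem on a certain network with $3q+1$ nodes. A relaxation that always attains $7/8+\varepsilon$ times the multi-commodity bound has $\Omega(q^3/\log^2(2m))$ variables. The multi-commodity formulation has $O(q^3)$.

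Most published lower bounds for extended formulations concern the size $m$. See Yannakakis (1991) and Fiorini et al. (2015) for linear formulations, and Lee et al. (2015), Kothari and Lin (2026) and Pelleriti and Pokutta (2026) for semidefinite ones. A bound on $m$ alone cannot answer our question, because a formulation of polynomial size exists by assumption. Kaibel and Weltge (2015) treat integer formulations with no additional variables, and Gillis and Glineur (2012) study nonnegative factorizations in which one factor has the least possible rank.

For linear formulations there is also a counting argument. The projection of a system with $m$ inequalities and $j$ additional variables has at most $m^{j+1}$ facets. As a 0/1 polytope has only $2^{O(n\log n)}$ facets (Fleiner et al. 2000), this cannot show that more than $O(n\log n)$ variables are needed.

The closest technique is that of Lee et al. (2015). From them we take the replacement of a semidefinite factorization by a square of low degree, and the splitting of that square into a low and a high part. We make the replacement work at every point of $X$ simultaneously, and use the high parts as linear functionals that distinguish the lifted points from one another. The size then enters only through its logarithm, and the conclusion concerns $k$. To reach the constant $1-o(1)$, we average the functionals over a family of faces with small overlaps. This step is inspired by the rank bounds for design matrices of Barak et al. (2011).

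Sect. 2 contains the method and the proofs of (a) and (b). In Sect. 3 we treat the multi-commodity formulation.

## 2 Lower bounds on the number of variables

We first record what can always be done.

**Observation 1** *A set $X$ of $N$ points in $\mathbb R^n$ has a tight linear relaxation with $N-1$ variables and of size $N$. It also has one with $N-1-\lfloor N/(n+2)\rfloor$ variables and of size $O(nN)$.*

*Proof* For the first, take weights $\mu_x\ge0$ with $\sum_x\mu_x=1$ and map them to $\sum_x\mu_xx$. For the second, form disjoint groups of $n+2$ points. Each group has an affine dependence $u\neq0$. Its contributions to both sums depend only on the image of its weight vector in $\mathbb R^{n+2}/\mathbb Ru$. One Fourier–Motzkin step describes the image of the nonnegative orthant by at most $(n+2)^2$ inequalities. □

Our main result is that, for suitable sets, the saving remains a vanishing fraction of $N$.

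**Theorem 2** *Let $r\ge2$ be an integer and $0<\varepsilon<1/3$. There is a constant $C$ such that, for every sufficiently large prime $p$ and $n=p^3$, some set $X\subseteq\{0,1\}^n$ of $N=n^r$ points has the following property. If a $\lambda$-tight relaxation of $X$ has $k$ variables and size $m$, and $\lambda^2\log(2m)\le n^{1/3-\varepsilon}$, then*

$$k\ \ge\ \Bigl(1-\frac{\lambda^2\log(2m)\,(\log n)^C}{n^{1/3}}\Bigr)N .$$

The construction has one random ingredient. This can be avoided at the price of a smaller range for $m$.

**Theorem 3** *Fix an integer $s\ge2$ and $\varepsilon>0$. For each polynomial $\varphi$ of degree less than $s$ over $\mathbb F_p$, let $x^\varphi\in\{0,1\}^{p^4}$ have a one in position $(\alpha,\beta,\alpha',\beta')$ exactly when $\varphi(\alpha)=\beta$ and $\varphi(\alpha')=\beta'$. As $p\to\infty$, every $\lambda$-tight relaxation of these $N=p^s$ points with $\lambda^2(\log(2m))^s\le p^{1-\varepsilon}$ has at least $(1-o(1))N$ variables.*

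The third result requires the relaxation to be useful for only a fraction of the objectives.

**Theorem 4** *Let $r\ge2$ be an integer and $0<\varepsilon<1$. Let $X$ consist of $N=n^r$ independent, uniformly chosen vectors of $\{0,1\}^n$ with exactly $d=\lceil2\log N\rceil$ ones. There is a constant $C$ such that the following holds with probability tending to one. Let $R$ be any relaxation of $X$ with $k$ variables and of size $m$, and let $0<\eta,\omega\le1$. Suppose that $cx\ge\eta$ is valid for $R$ for a fraction $\omega$ of the vectors $c\in\{0,1\}^n$, and that $\tau=\eta^{-3}\log(2m/\omega)\le n^{1-\varepsilon}$. Then*

$$k+1\ \ge\ \frac{N}{\tau(\log n)^C}.$$

Statement (b) follows by taking $\eta=n^{-\varepsilon}$. Note that $\min_{x\in X}cx\ge1$ for all but a fraction $N2^{-d}\le1/N$ of the objectives. The exponent $1-\varepsilon$ cannot be raised above 1, since $2^n$ inequalities in the original space give the exact minimum for every 0/1 objective.

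The proofs use three lemmas and a proposition.

### From a relaxation to a matrix of large rank

The first lemma is the factorization theorem of Yannakakis (1991) and Gouveia et al. (2013), with the dimension recorded.

**Lemma 5** *Let $R$ be a relaxation of a finite set $X$ with $k$ variables and of size $m$. There are matrices $V_x\succeq0$ ($x\in X$), of a common order at most $m+1$, that span a space of dimension at most $k+1$ and have the following property. For every affine function $g$ that is nonnegative on $R$, there is a matrix $U\succeq0$ with $g(x)=\mathrm{tr}(UV_x)$ for all $x\in X$.*

*Proof* Choose $y_x$ with $\pi(y_x)=x$ and $M(y_x)\succeq0$. Let $\mathcal A$ be the affine hull of the $y_x$, and let $M'(y)$ be the compression of $M(y)$ to the sum of the ranges of the $M(y_x)$. For $y\in\mathcal A$ the range of $M(y)$ lies in this sum, so $M(y)\succeq0$ if and only if $M'(y)\succeq0$.

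At the average of the $y_x$, the matrix $M'$ is positive definite. Semidefinite duality therefore gives $U'\succeq0$ and $\nu\ge0$ such that $g(\pi(y))=\mathrm{tr}(U'M'(y))+\nu$ on $\mathcal A$. Take $V_x=M'(y_x)\oplus1$ and $U=U'\oplus\nu$. The bound on the span holds because $V_x$ is an affine function of $y_x\in\mathbb R^k$. □

It follows that every matrix with entries $\mathrm{tr}(G_xV_z)$ has rank at most $k+1$, whatever the $G_x$ are. We will choose them so that the rank is large, and use two standard inequalities for a nonzero real square matrix $T$:

$$\mathrm{rank}\,T\ge\frac{(\mathrm{tr}\,T)^2}{\sum_{x,z}T_{xz}^2}, \tag{3}$$

$$\mathrm{rank}\,T\ge\frac{\mathrm{tr}\,T}{\max_z\sum_x|T_{xz}|}. \tag{4}$$

Inequality (3) is Cauchy–Schwarz applied to the singular values, whose sum is at least $|\mathrm{tr}\,T|$; see Alon (2009) for its uses. Inequality (4) holds because the denominator bounds the modulus of every eigenvalue.

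Below, $\mathbb E$ denotes the average over $c\in\{0,1\}^q$. For $I\subseteq[q]=\{1,\dots,q\}$, put $c(I)=\sum_{i\in I}c_i$ and $\chi_I(c)=(-1)^{c(I)}$. Every matrix-valued function of $c$ has a unique expansion $B=\sum_I\hat B_I\chi_I$. Its degree is the largest $|I|$ with $\hat B_I\ne0$. Given $V_x\succeq0$, write

$$\langle B,B'\rangle_x=\mathbb E\,\mathrm{tr}(B^\top V_xB'),\qquad \|B\|_x^2=\langle B,B\rangle_x=\sum_I\mathrm{tr}(\hat B_I\hat B_I^\top V_x).$$

**Lemma 6** *Let $V_z\succeq0$ ($z\in X$) have order at most $m+1$. Let $\emptyset\ne Y\subseteq X$, let $\Omega\subseteq\{0,1\}^q$ have density $\omega>0$, and let $0<\delta\le1$. Suppose that matrices $U_c\succeq0$ ($c\in\Omega$) and functions $D_x:\{0,1\}^q\to[-1,1]$ ($x\in Y$) of degree at most $2h$ satisfy*

$$\mathrm{tr}(U_cV_z)\le1\quad(c\in\Omega,\ z\in X),\qquad \mathbb E[D_x(c)\,\mathrm{tr}(U_cV_x)\mid\Omega]\le-\delta\quad(x\in Y). \tag{5}$$

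*Then there is a matrix-valued function $B$ of degree at most*

$$\ell=2h\Bigl\lceil\frac8\delta\ln\frac{64(m+1)}{\delta^2\omega}\Bigr\rceil \tag{6}$$

*such that $\|B\|_z\le1$ for all $z\in X$, and $\Lambda_x(B):=\mathbb E[D_x\,\mathrm{tr}(B^\top V_xB)]\le-\delta/8$ for all $x\in Y$.*

*Proof* Put $\gamma=\delta/8$. Let $B$ range over the functions of degree at most $\ell$, with any number of columns. The vectors $((\|B\|_z^2)_{z\in X},(\Lambda_x(B))_{x\in Y})$ form a convex cone, since placing two functions side by side adds their vectors.

Suppose that this cone misses the open convex set in which the first group of coordinates is below 1 and the second is below $-\gamma$. Separation gives $(\rho,\mu)\ge0$, not zero, such that $\sum_z\rho_z\le\gamma\sum_x\mu_x$ and

$$\sum_z\rho_z\|B\|_z^2+\sum_x\mu_x\Lambda_x(B)\ge0$$

for every such $B$. In particular $\mu\ne0$, and we may take $\sum_x\mu_x=1$. Define

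$$W=\sum_x\mu_xV_x+\frac1\gamma\sum_z\rho_zV_z,\qquad F(c)=\sum_x\mu_xD_x(c)V_x .$$

Then $-W\preceq F(c)\preceq W$ and $\mathrm{tr}(U_cW)\le2$. Since $\sum_z\rho_zV_z\preceq\gamma W$, we also have

$$\mathbb E\,\mathrm{tr}\bigl(B^\top(F+\gamma W)B\bigr)\ge0\quad\text{whenever }\deg B\le\ell. \tag{7}$$

Write $W=JJ^\top$, where $J$ has full column rank and left inverse $J^+$. Then $F=JF'J^\top$, where $F'=J^+F(J^+)^\top$ has degree at most $2h$ and eigenvalues in $[-1,1]$. The matrix $U'_c=J^\top U_cJ\succeq0$ has trace at most 2, and (5) gives $\mathbb E[\mathrm{tr}(U'_cF'(c))\mid\Omega]\le-8\gamma$.

Let $\sigma(c)\in[0,1]$ be the negative part of the least eigenvalue of $F'(c)$. The preceding inequalities give $\mathbb E[\sigma\mid\Omega]\ge4\gamma$. Hence $\sigma\ge2\gamma$ on a fraction at least $2\gamma\omega$ of the cube.

Now take $j=\ell/(2h)$ and $B=(J^+)^\top(\mathrm{Id}-F')^j$, which has degree at most $\ell$. The trace in (7) is the sum of $(\theta+\gamma)(1-\theta)^{2j}$ over the eigenvalues $\theta$ of $F'(c)$. A term is positive only if $\theta>-\gamma$, and it is then at most $2(1+\gamma)^{2j}$. A term with $\theta\le-2\gamma$ is at most $-\gamma(1+2\gamma)^{2j}$. So the left side of (7) is at most

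$$2(m+1)(1+\gamma)^{2j}-2\gamma^2\omega(1+2\gamma)^{2j}.$$

This is negative, because $\ln\frac{1+2\gamma}{1+\gamma}\ge\frac{\gamma}{1+2\gamma}>\frac\gamma2$ and $j\gamma\ge\ln\frac{m+1}{\gamma^2\omega}$. We have contradicted (7). □

We next specify the functions $D_x$. For an integer $h\ge1$ and a set $S\subseteq[q]$ of $d$ elements, let

$$D_S=\frac1\Delta\sum_{I\subseteq S,\ |I|\le2h}\chi_I,\qquad \Delta=\sum_{j\le2h}\binom dj\le(d+1)^{2h}.$$

Clearly $|D_S|\le1$. If the expansion of a real function $f$ involves only sets $I$ with $|I\cap S|\le2h$, then

$$\mathbb E[D_Sf]=\frac1\Delta\sum_{I\subseteq S}\hat f_I=\frac1\Delta\,\mathbb E[f\mid c_i=0\text{ for all }i\in S]. \tag{8}$$

Thus $D_S$ imitates, on such functions, an objective under which $S$ costs nothing. Truncating a planted distribution in this way is the pseudo-calibration idea of Barak et al. (2019). Brown-Cohen and Raghavendra (2020) used it to bound the size of linear formulations.

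**Proposition 7** *Suppose that the hypotheses of Lemma 6 hold with $D_x=D_{S_x}$, where each $S_x\subseteq[q]$ has $d$ elements. Suppose also that each set $I$ with $|I|\le\ell$ satisfies $|I\cap S_x|>h$ for at most $L$ points $x\in Y$. Then there are matrices $G_x\succeq0$ ($x\in Y$) such that, for all $x\in Y$ and $z\in X$,*

$$\mathrm{tr}(G_xV_x)\ge\frac{\delta^2}{256},\qquad \mathrm{tr}(G_xV_z)\le1,\qquad \sum_{x'\in Y}\mathrm{tr}(G_{x'}V_z)\le L .$$

*Proof* Take $B$ from Lemma 6 and put

$$G_x=\sum_{I:\,|I\cap S_x|>h}\hat B_I\hat B_I^\top .$$

The numbers $\mathrm{tr}(\hat B_I\hat B_I^\top V_z)$ are nonnegative and have sum $\|B\|_z^2\le1$. Each nonzero term occurs in at most $L$ of the $G_x$. This proves the last two inequalities.

For the first, write $B=B'+B''$, where $B''$ collects the terms with $|I\cap S_x|>h$. Then $\mathrm{tr}(G_xV_x)=\|B''\|_x^2$. Equation (8) applies to the nonnegative function $\mathrm{tr}(B'^\top V_xB')$, so $\Lambda_x(B')\ge0$. Using $|D_x|\le1$ and Cauchy–Schwarz,

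$$\frac\delta8\le\Lambda_x(B')-\Lambda_x(B)\le\mathbb E\,\bigl|\mathrm{tr}\bigl(B''^\top V_x(2B'+B'')\bigr)\bigr|\le\|B''\|_x\,\|2B'+B''\|_x .$$

As $\langle B',B''\rangle_x=0$, the last factor is at most $2\|B\|_x\le2$. Hence $\|B''\|_x\ge\delta/16$. □

For random sets one can take $L=\ell$, by the usual expansion argument.

**Lemma 8** *Fix an integer $s\ge1$ and $0<\varepsilon<1$. Put $h=\lceil2(s+2)/\varepsilon\rceil$, $N=q^s$ and $d=\lceil2\log N\rceil$. Choose $N$ subsets of $[q]$ of cardinality $d$, independently and uniformly. With probability tending to one as $q\to\infty$, every set $I$ with $|I|\le q^{1-\varepsilon}$ meets at most $|I|$ of them in more than $h$ elements.*

*Proof* Let $1\le|I|=j\le q^{1-\varepsilon}$. For large $q$, one random set meets $I$ in more than $h$ elements with probability at most $(dq^{-\varepsilon})^{h+1}\le q^{-s-2}$. So at least $j$ of the sets do so with probability at most $(Nq^{-s-2})^j=q^{-2j}$. There are at most $q^j$ sets $I$ of cardinality $j$, and $\sum_{j\ge1}q^{-j}$ tends to zero. □

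### Proofs of the theorems

Throughout, $n$ is sufficiently large. We write $a\lesssim b$ when $a\le(\log n)^Cb$ for a constant $C$ depending only on the fixed parameters. Thus $d\lesssim1$ and $\Delta\lesssim1$.

*Proof of Theorem 2* Put $s=3r$, so that $N=p^s$. Take $q=p$, and take $h$, $d$ and a family of $N$ sets as in Lemma 8. Index the sets as $S_\varphi$, where $\varphi$ runs through the polynomials of degree less than $s$ over $\mathbb F_p$. Let $X$ consist of the $N$ distinct points $x^\varphi$ given by

$$x^\varphi_{\alpha\beta i}=\begin{cases}1&\text{if }\varphi(\alpha)=\beta\text{ and }i\in S_\varphi,\\0&\text{otherwise,}\end{cases}\qquad \alpha,\beta\in\mathbb F_p,\ i\in[q]. \tag{9}$$

Let $Y_{\alpha\beta}=\{x^\varphi:\varphi(\alpha)=\beta\}$. Each of these $p^2$ sets contains a fraction $1/p$ of $X$. Each point lies in $p$ of them, and two distinct points lie together in fewer than $s$. This is the polynomial design of Nisan and Wigderson (1994).

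Let $R$ be as in the theorem, and take the $V_z$ from Lemma 5. Put $\kappa=\lambda/p$ and $\delta=1/(2\Delta d)$. As $\lambda\le\sqrt p$, we may assume that $\kappa\le1/(4d)$ and $1/N\le\delta/2$. The set

$$\Omega=\{c\in\{0,1\}^q: c(S_\varphi)\ge1\text{ for all }\varphi\}$$

has density at least $1-N2^{-d}\ge1-1/N$. The number $\ell$ in (6) therefore satisfies $\ell\lesssim\log(2m)\le p^{1-3\varepsilon}$. In particular $\ell\le q^{1-\varepsilon}$, and we can use $L=\ell$ in Proposition 7.

**Claim.** Fix $(\alpha,\beta)$. Put $w_z=1$ for $z\in Y_{\alpha\beta}$ and $w_z=\kappa$ for the other points of $X$. There are matrices $G^{\alpha\beta}_x\succeq0$ ($x\in Y_{\alpha\beta}$) such that, for all $z\in X$,

$$\mathrm{tr}(G_x^{\alpha\beta}V_x)\ge\frac{\delta^2}{256},\qquad \mathrm{tr}(G_x^{\alpha\beta}V_z)\le w_z,\qquad \sum_{x'\in Y_{\alpha\beta}}\mathrm{tr}(G_{x'}^{\alpha\beta}V_z)\le Lw_z .$$

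To see this, consider the linear function

$$f_c(x)=\frac1d\sum_{i\in[q]}\Bigl(c_i-\frac1d\Bigr)x_{\alpha\beta i}.$$

Its value is $(c(S_\varphi)-1)/d$ at $x^\varphi\in Y_{\alpha\beta}$, and zero at the other points of $X$. For $c\in\Omega$ it is nonnegative on $\mathrm{conv}(X)$, and $f_c(\bar x)\le1/p$. Since $R$ is $\lambda$-tight, $f_c\ge-(\lambda-1)/p$ on $R$. Hence $g_c=f_c+\kappa$ is nonnegative on $R$, and Lemma 5 gives $U_c\succeq0$ with $\mathrm{tr}(U_cV_z)=g_c(z)\le w_z$ for all $z\in X$.

For $x^\varphi\in Y_{\alpha\beta}$, equation (8) gives

$$\mathbb E[D_{S_\varphi}(c)\,g_c(x^\varphi)]=\frac{\kappa-1/d}{\Delta}\le-\frac{3\delta}2 .$$

The integrand has absolute value at most 1, so the vectors outside $\Omega$ contribute at most $1/N\le\delta/2$ in absolute value. The conditional average over $\Omega$ is therefore at most $-\delta$. Thus (5) holds for the matrices $V_z/w_z$ and $Y=Y_{\alpha\beta}$, and Proposition 7 proves the claim.

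For $x=x^\varphi$ and $z\in X$, now define

$$T_{xz}=\sum_{\alpha\in\mathbb F_p}\mathrm{tr}\bigl(G_x^{\alpha,\varphi(\alpha)}V_z\bigr).$$

This matrix is nonnegative and has rank at most $k+1$. The claim and the intersection properties of the sets $Y_{\alpha\beta}$ give

$$T_{xx}\ge\frac{p\delta^2}{256},\qquad T_{xz}\le s+p\kappa=s+\lambda\quad(x\ne z),\qquad \sum_xT_{xz}\le L(p+p^2\kappa)=Lp(1+\lambda).$$

Divide each row by its diagonal entry. The new matrix has trace $N$. In each of its columns, the squares of the off-diagonal entries have sum at most

$$\xi=\Bigl(\frac{256}{p\delta^2}\Bigr)^2(s+\lambda)\,Lp(1+\lambda)\ \lesssim\ \frac{\lambda^2L}{p}. \tag{10}$$

By (3), $k+1\ge N/(1+\xi)\ge(1-\xi)N$. The theorem follows from $L\lesssim\log(2m)$, $p=n^{1/3}$ and $1/N\le1/p$. □

*Proof of Theorem 3* Fix a set $E$ of $d=\lceil2\log N\rceil$ elements of $\mathbb F_p$. Identify $[q]$ with $E\times\mathbb F_p$, and let $S_\varphi$ be the graph of $\varphi$ over $E$. The coordinates in (9) are then among those of $x^\varphi$.

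Take $h=s-1$. Any $s$ elements of $S_\varphi$ determine $\varphi$, so we can use $L=\ell^s$ in Proposition 7. The preceding proof applies with this value of $L$. Since $\ell\lesssim\log(2m)$, estimate (10) gives $\xi\lesssim\lambda^2(\log(2m))^s/p\le p^{-\varepsilon}$. □

*Proof of Theorem 4* Let $S_x$ be the support of $x$. With probability tending to one, the following three properties hold:

- the $N$ points are distinct;
- the conclusion of Lemma 8 holds with $q=n$, $s=r$ and $\varepsilon/2$ in place of $\varepsilon$;
- each coordinate lies in at most $\Gamma=2dN/n$ supports, by the Chernoff bound.

Fix such a set $X$ and the corresponding $h$. Let $\Omega$ be the set of vectors $c$ for which $cx\ge\eta$ is valid for $R$. Lemma 5 gives matrices with $\mathrm{tr}(U_cV_x)=(cx-\eta)/d\le1$ for $c\in\Omega$ and $x\in X$. Put $\delta=\eta/(2\Delta d)$. By (8),

$$\mathbb E\Bigl[D_{S_x}(c)\,\frac{cx-\eta}{d}\Bigr]=-2\delta. \tag{11}$$

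We show that conditioning on $\Omega$ changes this little for most $x$. Let $c$ be uniform on $\Omega$, and let $e_x$ be $d\ln2$ minus the entropy, in natural units, of its restriction to $S_x$. Shearer's inequality (Chung et al. 1986) says that if every coordinate lies in exactly $\Gamma$ sets of a family, then the entropies of the restrictions have sum at least $\Gamma$ times the entropy of $c$. Adding singletons to our family as necessary, we obtain

$$\sum_{x\in X}e_x\le\Gamma\ln(1/\omega).$$

Let $Y=\{x\in X:e_x\le\delta^2/2\}$. Then

$$|X\setminus Y|\le\frac{2\Gamma\ln(1/\omega)}{\delta^2}\lesssim\frac{N\tau}{n}\le Nn^{-\varepsilon},$$

so $|Y|\ge N/2$. For $x\in Y$, Pinsker's inequality shows that the distribution of $c$ on $S_x$ is within $\ell_1$-distance $\sqrt{2e_x}\le\delta$ of the uniform one. The integrand of (11) depends only on these coordinates and has absolute value at most 1. Hence (5) holds.

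Since $\eta\ge n^{-1/3}$, formula (6) gives $\ell\lesssim\eta^{-1}\log(2m/\omega)\le\tau$. So $\ell\le n^{1-\varepsilon/2}$, and Proposition 7 applies with $L=\ell$. Applying (4) to the matrix $(\mathrm{tr}(G_xV_z))_{x,z\in Y}$ yields

$$k+1\ge\frac{N\delta^2}{512\,\ell}.$$

Finally $\ell/\delta^2\lesssim\tau$. □

## 3 The multi-commodity formulation of a fixed charge network problem

We now turn to a set that was not designed for the argument. The Steiner arborescence problem is the uncapacitated single-source fixed charge network problem with no unit flow costs.

Our network has a root $0$, two layers $N_1$ and $N_2$ of $q$ intermediate nodes each, and a set $K$ of $q$ clients. Its arcs are $(0,i)$, $(i,j)$, $(i,t)$ and $(j,t)$ for all $i\in N_1$, $j\in N_2$ and $t\in K$. There are $n=3q^2+q$ of them. Let $X$ consist of the incidence vectors of the arc sets that contain a path from the root to every client.

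### Multi-commodity formulation

Let $f^t_e$ be the flow on arc $e$ destined for client $t$. The multi-commodity relaxation (Wong 1984; Rardin and Wolsey 1993) is

$$z_{\mathrm{MC}}(c)=\min\{cx:\ f^t\text{ is a unit flow from }0\text{ to }t,\quad 0\le f^t_e\le x_e\le1\ \text{ for all }e,t\}.$$

It has $O(q^3)$ variables and inequalities. The next theorem shows that no relaxation of polynomial size and comparable strength saves more than a factor $O(\log^2q)$ in the number of variables.

**Theorem 9** *Let $0<\varepsilon\le1/8$. Suppose that a relaxation $R$ of $X$, with $k$ variables and of size $m$, satisfies $\inf_{x\in R}cx\ge(7/8+\varepsilon)z_{\mathrm{MC}}(c)$ for every $c\in\{0,1\}^n$. Then, for a constant $C$ depending only on $\varepsilon$,*

$$k+1\ge\frac{q^3}{C\log^2(2m)}.$$

*Proof* For $i\in N_1$, $j\in N_2$ and $u\in\{\pm1\}^K$, let $x(i,j,u)\in X$ use the arcs $(0,i)$ and $(i,j)$. It serves client $t$ from $i$ if $u_t=1$, and from $j$ if $u_t=-1$. We use only these points, with the matrices $V_x$ of Lemma 5.

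Fix a client $t$. For $a\in\{\pm1\}^{N_1}$ and $b\in\{\pm1\}^{N_2}$, consider the dicut formed by the arcs entering

$$\{t\}\cup\{i:a_i=-1\}\cup\{j:b_j=1\}.$$

Its incidence vector $c$ has $z_{\mathrm{MC}}(c)\ge1$, so $g_{a,b}(x)=(cx-7/8-\varepsilon)/2$ is nonnegative on $R$. The point $x(i,j,u)$ has two arcs in the dicut if $a_i=b_j=u_t$, and one otherwise. In particular $g_{a,b}\le1$ at all our points.

For $x=x(i,j,u)$, put

$$D_x(a,b)=\frac{2-a_ib_j-u_ta_i-u_tb_j}{3}.$$

This equals $-1/3$ if $a_i=b_j=u_t$, and 1 otherwise. Averaging over $(a,b)$,

$$\mathbb E[D_x\,g_{a,b}(x)]=\frac12\Bigl(-\frac1{12}+\frac23\Bigl(\frac18-\varepsilon\Bigr)\Bigr)=-\frac\varepsilon3 .$$

Identify the sign vectors $(a,b)$ with $\{0,1\}^{2q}$, and apply Lemma 6 with $h=1$, $\omega=1$ and $\delta=\varepsilon/3$. We obtain a function $B$, depending on $t$, of degree $\ell=O_\varepsilon(\log(2m))$. At all our points it satisfies $\|B\|_x\le1$ and $\Lambda_x(B)\le-\varepsilon/24$.

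For a pair $(i,j)$, write $B=B_0+a_iB_1+b_jB_2+a_ib_jB_3$, where $B_0,\dots,B_3$ do not depend on $a_i$ or $b_j$. With all inner products taken at $x=x(i,j,u)$,

$$\begin{aligned}\tfrac32\Lambda_x(B)&=\sum_{l=0}^3\|B_l\|^2-\langle B_0,B_3\rangle-\langle B_1,B_2\rangle-u_t\langle B_0+B_3,B_1+B_2\rangle\\&=\bigl\|B_0-\tfrac12B_3-\tfrac{u_t}2(B_1+B_2)\bigr\|^2+\tfrac34\|B_3\|^2+\tfrac34\|B_1-B_2\|^2-\tfrac32u_t\langle B_3,B_1+B_2\rangle .\end{aligned}$$

Let $H_{tij}=\mathbb E[B_3(B_1+B_2)^\top]$, so that $\mathrm{tr}(H_{tij}V_z)=\langle B_3,B_1+B_2\rangle_z$ for every point $z$. The identity above shows that

$$u_t\,\mathrm{tr}(H_{tij}V_{x(i,j,u)})\ge\frac\varepsilon{24}. \tag{12}$$

At each of our points $z$ we have $\|B_1+B_2\|_z^2\le2\|B\|_z^2\le2$. Also, a monomial of degree at most $\ell$ contains $a_ib_j$ for at most $\ell^2/4$ pairs $(i,j)$. The numbers $\|B_3\|_z^2$, summed over all pairs, therefore total at most $\ell^2/4$. By Cauchy–Schwarz,

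$$\sum_{i,j}\bigl(\mathrm{tr}(H_{tij}V_z)\bigr)^2\le\frac{\ell^2}2. \tag{13}$$

Carry this out for every client, and define a matrix of order $q^3$ by

$$T_{(t,i,j),(t',i',j')}=\mathrm{tr}\Bigl(H_{tij}\cdot2^{-q}\sum_uu_{t'}V_{x(i',j',u)}\Bigr).$$

Its rank is at most $k+1$, and by (12) its trace is at least $q^3\varepsilon/24$. The functions $u\mapsto u_{t'}$ are orthonormal. Bessel's inequality and (13) therefore bound the sum of its squared entries by

$$\sum_t\sum_{i',j'}2^{-q}\sum_u\sum_{i,j}\bigl(\mathrm{tr}(H_{tij}V_{x(i',j',u)})\bigr)^2\le\frac{q^3\ell^2}2 .$$

Inequality (3) now gives $k+1\ge q^3\varepsilon^2/(288\,\ell^2)$. □

## 4 Final remarks

The dependence on the objective in the construction of Van Vyve and Wolsey cannot be removed in general. For the sets of Theorem 2, each objective separately requires no additional variable. A tight relaxation of polynomial size, which serves all objectives together, requires almost all of them. Our results concern one fixed convex relaxation, and place no restriction on methods that generate new cuts at each node.

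Several questions remain open. For tight relaxations of polynomial size of these sets, the fraction of variables that can be saved lies between about $1/n$ and $n^{-1/3}(\log n)^{O(1)}$. We do not know whether the conclusion $(1-o(1))N$ can hold up to size $2^{n^{1-\varepsilon}}$, as the weaker conclusion of Theorem 4 does. It would also be interesting to find networks on which the multi-commodity formulation admits no saving by a constant factor. Finally, Theorem 9 does not cover the two-level production–transportation model, whose network has a more restricted structure.
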